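\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\KL{\mathrm{KL}}
\def\Q{\mathcal{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\tx{\tilde{x}}
\def\ta{\tilde{a}}
\def\tg{\tilde{g}}
\def\tc{\tilde{c}}
\def\th{\tilde{h}}
\def\tH{\tilde{H}}

\title{On the number of sweeps needed to compute\\ the Jeffreys frequency centroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering frequency histograms under the Jeffreys divergence requires a centroid that is computed iteratively, each iteration adding up a few quantities over the $d$ bins.
We determine how fast such a computation can converge.
We consider deterministic algorithms in exact real arithmetic that make $r$ adaptive sweeps, where a sweep returns the sums over the bins of $m$ {\em arbitrary continuous} functions of the bin contents.
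An explicit interpolation scheme has approximation factor at most $1+216\cdot 4^{-(m+1)^r}$ on every input.
Our main result is a matching lower bound: if $d\geq 130(rm+3)^2(m+1)^r$, no such algorithm guarantees a factor below $1+\exp(-C(m+1)^r)$, even for two histograms, where $C$ is an absolute constant.
An exponential condition on $d$ is unavoidable, since every accuracy is attainable when $2d<(m+1)^{r-1}$.
Thus, to leading order, $\log_{m+1}\min\{d,\log(1/\epsilon)\}$ sweeps are necessary and sufficient for a factor $1+\epsilon$ in this model.
\end{abstract}

\section{Introduction: Motivation and prior work}

\subsection{Motivation: Sweeping over the bins}

Documents and images are commonly summarized by histograms with many bins, and $k$-means clustering of these histograms recomputes every cluster centroid at every step.
For the Jeffreys divergence, Nielsen~\cite{Nielsen13} showed that the unconstrained centroid can be computed one bin at a time with the Lambert $W$ function.
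Requiring the centroid to sum to one couples the bins, and the known methods then go over all the bins repeatedly.
We ask how many of these sweeps are really needed.

Let $\tH=\{\th_1,\dots,\th_n\}$ be frequency histograms with $d\geq2$ positive bins, and let $\pi_j>0$ be weights of sum one.
Superscripts index the bins.
With $\KL(p:q)=\sum_i (p^i\log\frac{p^i}{q^i}+q^i-p^i)$ and $J(p,q)=\KL(p:q)+\KL(q:p)$, the {\em Jeffreys frequency centroid} $\tc$ minimizes
$J(\tx,\tH)=\sum_j\pi_jJ(\tx,\th_j)$ over the probability simplex.
The {\em approximation factor} of $\tx$ is $\alpha_{\tx}=J(\tx,\tH)/J(\tc,\tH)$, where $0/0$ is read as $1$.
We write
$$
\ta^i=\sum_j\pi_j\th_j^i,\qquad g^i=\prod_j(\th_j^i)^{\pi_j},\qquad w_g=\sum_i g^i,\qquad \tg^i=\frac{g^i}{w_g},\qquad z^i=\frac{e\,\ta^i}{\tg^i}.
$$
Let $W$ be the principal branch of the inverse of $x\mapsto xe^x$, and put
\begin{equation}\label{eq:s}
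c^i(\lambda)=\frac{\ta^i}{W(z^ie^\lambda)}=\tg^i\,e^{W(z^ie^\lambda)-1-\lambda},\qquad s(\lambda)=\sum_{i=1}^d c^i(\lambda).
\end{equation}
It is shown in~\cite{Nielsen13} that $\tc=c(\lambda^*)$, where $\lambda^*$ is the unique root of $s(\lambda)=1$, and that $\lambda^*=-\KL(\tc:\tg)\leq0$.

One evaluation of $s$ is one sum over the bins.
A better algorithm might add up quite different quantities, so we allow all continuous ones.
Call $h^i=(\th_1^i,\dots,\th_n^i)$ the {\em column} of bin $i$.

\begin{definition}\label{def:alg}
Let $r,m\geq1$. An {\em $(r,m)$-algorithm} is given $d$, $n$, the weights and $w_g$.
In each of $r$ {\em sweeps}, it chooses $m$ continuous functions $\Phi:(0,\infty)^n\to\R$ and receives the exact sums $\sum_{i=1}^d\Phi(h^i)$.
It then chooses a positive function $\Psi$ and outputs the frequency histogram $\tx$ with $\tx^i\propto\Psi(h^i)$.
Each choice is a deterministic, but otherwise arbitrary, function of the given data and the earlier answers.
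The algorithm is {\em homogeneous} if all its summands satisfy $\Phi(th)=t\Phi(h)$ for $t>0$.
\end{definition}

Supplying $w_g$ only saves one preliminary sweep, and it makes $\ta^i$ and $\tg^i$ known functions of the column.
If the bins are stored on separate machines, a sweep is a round of communication in which $m$ numbers are aggregated.
Every $f$-divergence between $\ta$ and $\tg$ is a homogeneous sum.

\subsection{Prior work and contributions}

Veldhuis~\cite{Veldhuis} computed $\tc$ with two nested loops, and Nielsen and Nock~\cite{NN} proposed a single-loop geodesic search.
Nielsen~\cite{Nielsen13} gave a linearly convergent bisection on $\lambda$, and a fixed-point iteration that needed $5$ to $7$ steps on average in experiments but came without a convergence proof.
Both use one sum per step.
The later proxy centers of~\cite{Nielsen24} are also built from sums over the bins, but they differ from $\tc$ in general.
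We know of no lower bound on the number of iterations for this problem.

The closest lower bounds concern general root finding.
Brent, Winograd and Wolfe~\cite{BWW} proved that an iteration evaluating a function and its first $m-1$ derivatives at one new point per step has order at most $m+1$, and that interpolation attains this order.
Colbrook~\cite{Colbrook} recently proved the Kung--Traub conjecture~\cite{KT} with an adversary based on Wronskians, and also treated evaluations made in groups.
The order $m+1$, the interpolation method and the use of Wronskians in such bounds are due to these works.

Those results bound the local order of convergence, for observations that are linear in the unknown function.
Our sums are nonlinear in the data, and this changes the problem.
Krieg, Novak and Ullrich~\cite{KNU} showed that about $\log_2 d$ adaptive continuous measurements recover any vector of $\R^d$ to any prescribed accuracy.
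We shall see that sums have the same power, so that for fixed $d$ no bound on the order of convergence can hold.

We prove the following statements about the algorithms of Definition~\ref{def:alg}.
\begin{itemize}
\item An explicit homogeneous $(r,m)$-algorithm achieves $\alpha_{\tx}\leq1+216\cdot4^{-(m+1)^r}$ on all inputs, with no assumption on a starting point (Theorem~\ref{thm:upper}).
\item If $d\geq130(rm+3)^2(m+1)^r$, every $(r,m)$-algorithm has $\alpha_{\tx}\geq1+\exp(-C(m+1)^r)$ on some pair of equally weighted histograms, where $C$ is absolute. For homogeneous algorithms, $d\geq2rm+10$ suffices (Theorem~\ref{thm:lower}).
\item If $2d<(m+1)^{r-1}$, then for each $\epsilon>0$ some $(r,m)$-algorithm guarantees $\alpha_{\tx}\leq1+\epsilon$ (Theorem~\ref{thm:few}).
\end{itemize}

The second statement is the main one.
To prove it, we replace the bins by a probability measure, which makes all sums linear.
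We then build an adversary that keeps the multiplier uncertain while keeping its answers deep inside the convex set of possible answers.
A topological argument shows that such deep answers are produced {\em exactly} by true histograms with $d$ bins.

Section~\ref{sec:upper} presents the interpolation scheme and Section~\ref{sec:lower} the lower bound.
Section~\ref{sec:few} treats histograms with few bins and discusses the model. Section~\ref{sec:concl} concludes.

\section{Jeffreys frequency centroid by interpolation\label{sec:upper}}

\subsection{From the multiplier to the approximation factor}

We first locate the multiplier.

\begin{lemma}\label{lem:root}
We have $-1<\lambda^*\leq0$, and $|\lambda-\lambda^*|\leq|\log s(\lambda)|+|1-1/s(\lambda)|$ for all real $\lambda$.
\end{lemma}

\begin{proof}
Eq.~\ref{eq:s} gives $s(\lambda)>e^{-1-\lambda}$, so $\lambda^*>-1$.
Since $xW'(x)=W(x)/(1+W(x))$, the Cauchy--Schwarz inequality yields
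$-s'=\sum_i (c^i)^2/(c^i+\ta^i)\geq s^2/(s+1)$.
Hence $\log s+1-1/s$ has derivative at most $-1$, and it vanishes at $\lambda^*$.
\end{proof}

Expanding the two Kullback--Leibler terms gives the known decomposition~\cite{Veldhuis,NN}
\begin{equation}\label{eq:dec}
J(\tx,\tH)=\KL(\ta:\tx)+\KL(\tx:\tg)+\sum_j\pi_j\KL(\th_j:\ta)+\log\frac1{w_g},
\end{equation}
in which every term is nonnegative.
Put $t^i=\log(\tx^i/\tc^i)$.
By Eq.~\ref{eq:s}, $\log(\tc^i/\tg^i)=\ta^i/\tc^i-1-\lambda^*$.
Substituting this in Eq.~\ref{eq:dec}, we obtain
\begin{equation}\label{eq:excess}
J(\tx,\tH)-J(\tc,\tH)=\sum_i\ta^i\big(e^{t^i}-1-t^i\big)+\sum_i\tc^i\big(t^ie^{t^i}-e^{t^i}+1\big).
\end{equation}
Both expressions in parentheses lie between $0$ and $\frac12(t^i)^2e^{|t^i|}$.

\begin{lemma}\label{lem:factor}
If $\Delta=|\lambda-\lambda^*|\leq\frac34$, then $\tx=c(\lambda)/s(\lambda)$ satisfies $\alpha_{\tx}\leq1+24\Delta^2$.
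\end{lemma}

\begin{proof}
Let $\omega^i(v)=1/(1+W(z^ie^v))=-\frac{d}{dv}\log c^i(v)$, and let $\omega^0(v)=1/(1+W(e^{1+v-\lambda^*}))$.
All these functions solve $\omega'=-\omega^2(1-\omega)$, whose right-hand side is $1$-Lipschitz on $[0,1]$.
At $\lambda^*$ we have $\omega^i=\tc^i/(\ta^i+\tc^i)$ and $\omega^0=\frac12$.
By Gronwall's inequality, $\xi^i=\int_{\lambda^*}^{\lambda}(\omega^0-\omega^i)$ satisfies
$|\xi^i|\leq(e^\Delta-1)\frac{|\ta^i-\tc^i|}{2(\ta^i+\tc^i)}$. Therefore
$$
S:=\sum_i(\ta^i+\tc^i)(\xi^i)^2\leq\frac{(e^\Delta-1)^2}{2}\sum_i\big(\sqrt{\ta^i}-\sqrt{\tc^i}\big)^2\leq\frac{(e^\Delta-1)^2}{2}J(\tc,\tH),
$$
because the last sum is at most $\KL(\ta:\tc)$.

Now $t^i=\xi^i-L$ with $L=\log\sum_j\tc^je^{\xi^j}$.
Since $|\xi^i|\leq\Delta$ and $|\xi^i-\xi^j|\leq\Delta$, we have $|t^i|\leq\Delta$ and $|L|\leq e^\Delta\sum_j\tc^j|\xi^j|\leq e^\Delta\sqrt S$.
Thus Eq.~\ref{eq:excess} is at most
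$$
\tfrac12e^\Delta(2S+4L^2)\leq\tfrac12e^\Delta(1+2e^{2\Delta})(e^\Delta-1)^2J(\tc,\tH)\leq24\Delta^2J(\tc,\tH).\qedhere
$$
\end{proof}

\subsection{A doubly exponential guarantee}

We interpolate $\Lambda(\lambda)=\log s(\lambda)+\lambda/2$.
Set $I_0=[-1,0]$, $\lambda_0=-\frac12$, $\tau_0=\frac12$, and $\tau_k=3\cdot4^{-m(m+1)^{k-1}}$ for $k\geq1$.
For $k=1,\dots,r$, do the following.
\begin{enumerate}
\item In one sweep, evaluate $s,s',\dots,s^{(m-1)}$ at $\lambda_{k-1}$. If this node was used before, evaluate the next $m$ derivatives instead.
\item Form the Hermite interpolant $P_k$ of $\Lambda$, of degree less than $km$, at the nodes $\lambda_0,\dots,\lambda_{k-1}$, each counted $m$ times.
\item Let $\lambda_k$ be a zero of $P_k(\lambda)-\lambda/2$ in $I_{k-1}$. If this polynomial is positive throughout $I_{k-1}$, take the right endpoint; if it is negative throughout, take the left endpoint.
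\item Set $I_k=I_{k-1}\cap[\lambda_k-\tau_k,\lambda_k+\tau_k]$.
\end{enumerate}
The output is $\tx\propto c(\lambda_r)$. This is a homogeneous $(r,m)$-algorithm.

\begin{theorem}\label{thm:upper}
For all $r,m\geq1$ and every weighted set of frequency histograms, this algorithm satisfies
$|\lambda_r-\lambda^*|\leq3\cdot2^{-(m+1)^r}$ and $\alpha_{\tx}\leq1+216\cdot4^{-(m+1)^r}$.
\end{theorem}

\begin{proof}
On the strip $|\mathrm{Im}\,\lambda|<\pi$, the function $W=W(z^ie^\lambda)$ is holomorphic and satisfies $W+\log W=\log z^i+\lambda$ with the principal logarithm~\cite{Corless}.
The numbers $\mathrm{Im}\,W$ and $\arg W$ have the same sign and add up to $\mathrm{Im}\,\lambda$.
So $\arg W$ lies between $0$ and $\mathrm{Im}\,\lambda$, and $e^{\lambda/2}c^i(\lambda)$ has positive real part.
Summing over $i$ shows that $\Lambda$ is holomorphic on the strip, with $|\mathrm{Im}\,\Lambda|\leq\pi/2$.
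Expressing its Taylor coefficients as Fourier coefficients of $\mathrm{Im}\,\Lambda$ on circles of radius tending to $\pi$, we get
$$
\frac{|\Lambda^{(N)}(\lambda)|}{N!}\leq\frac4\pi\cdot\frac\pi2\cdot\pi^{-N}=2\pi^{-N}\qquad(\lambda\in\R,\ N\geq1).
$$

We have $\lambda^*\in I_0$ by Lemma~\ref{lem:root}. Suppose that $\lambda^*\in I_{k-1}$.
On $I_{k-1}$, the interpolation error is at most
$$
2\prod_{j<k}\Big(\frac{\tau_j}{\pi}\Big)^m\leq2\Big(\frac2\pi\Big)^m4^{-m(m+1)^{k-1}}\leq\frac{4\tau_k}{3\pi}=:\varepsilon\leq\frac1\pi .
$$
It follows that $|\log s(\lambda_k)|\leq\varepsilon$.
This is immediate if $\lambda_k$ is a zero.
If the right endpoint was taken, then $\lambda_k\geq\lambda^*$ and $-\varepsilon\leq\log s(\lambda_k)\leq0$; the left endpoint is symmetric.
Lemma~\ref{lem:root} gives $|\lambda_k-\lambda^*|\leq\varepsilon+e^\varepsilon-1\leq2.2\,\varepsilon\leq\tau_k$, so $\lambda^*\in I_k$.
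Finally $\tau_r\leq3\cdot2^{-(m+1)^r}\leq\frac34$, and Lemma~\ref{lem:factor} applies.
\end{proof}

For example, in exact arithmetic, five sweeps with one sum each guarantee $\alpha_{\tx}\leq1+1.2\cdot10^{-17}$, whatever the number of bins and however small their values.

\section{A matching lower bound\label{sec:lower}}

\subsection{Pairs of histograms indexed by a measure\label{sec:family}}

We take $n=2$ with equal weights. Given $0<\eta\leq\frac1{10}$, put
$$
z(y)=\frac{y+\eta}{e^2}\quad(0\leq y\leq1),\qquad z_A=1,\qquad z_B=3e-1-z(\tfrac12)>7,\qquad w=\frac{\eta}{e^3}.
$$
For $z\geq z(0)$ and $\gamma>0$, a {\em block of ratio $z$ and mass $\gamma$} consists of two bins with columns
$$
\tfrac\gamma2(v_+,v_-)\quad\text{and}\quad\tfrac\gamma2(v_-,v_+),\qquad\text{where } v_\pm=z/e\pm\sqrt{(z/e)^2-w^2}>0 .
$$
Each of these bins has arithmetic mean $\gamma z/(2e)$ and geometric mean $\gamma w/2$.

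A {\em relaxed input} is a probability measure $\mu$ on $[0,1]$ with mean $\frac12$.
Suppose that $\mu$ consists of finitely many masses $\gamma_i$ at points $y_i$, not necessarily distinct.
Take two {\em fixed} blocks of mass $\frac13$ and ratios $z_A,z_B$, and for each $i$ a block of mass $\gamma_i/3$ and ratio $z(y_i)$.
Both histograms then sum to $(z_A+z_B+z(\frac12))/(3e)=1$.
Moreover $w_g=w$, and a bin in a block of ratio $z$ and mass $\gamma$ has $z^i=z$ and $\tg^i=\gamma/2$.
By Eq.~\ref{eq:s}, in the variable $u=e^\lambda$ the equation $s=1$ becomes
\begin{equation}\label{eq:F}
F_\mu(u):=\frac13\Big(e^{W(z_Au)}+e^{W(z_Bu)}+\int e^{W(z(y)u)}\,d\mu(y)\Big)-eu=0 .
\end{equation}

We use Eq.~\ref{eq:F} to define $F_\mu$ for all relaxed inputs. It is affine in $\mu$.
Let $I=[1/e,1]$.
The function $e^{W}$ has derivative $1/(1+W)$, so it is concave and $1$-Lipschitz on $[0,\infty)$.
The ratios in Eq.~\ref{eq:F} have average $e$, whence $F_\mu(1/e)>0\geq F_\mu(1)$.
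Also, $-F_\mu'(u)$ is the average of $zW(zu)/(1+W(zu))$, and $W(z_Bu)>0.9$ on $I$.
Hence $1\leq-F_\mu'\leq e$ on $I$.
So $F_\mu$ has a unique zero $u_\mu\in I$, and
\begin{equation}\label{eq:bilip}
|u_\mu-\zeta|\leq|F_\mu(\zeta)|\leq e\,|u_\mu-\zeta|\qquad(\zeta\in I).
\end{equation}

\subsection{Three tools for moving the root}

The first lemma perturbs $F_\mu$ by nearly any polynomial divisible by $u^2$.
For a real polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:poly}
Let $D\geq0$ and $K\geq D+2$ be integers with $\eta\leq e^{-K}$, and let $A=\big(\frac{12K}{D+2}\big)^{4(D+2)}$.
There is a linear map $T$ from the polynomials of degree at most $D$ to $C[0,1]$ with the following properties.
We have $\int_0^1Tp\,dy=\int_0^1y\,Tp\,dy=0$. If $\|p\|=1$, then $|Tp|\leq A$ and
$$
\Big|\int_0^1(Tp)(y)\,e^{W(z(y)u)}\,dy-u^2p(u)\Big|\leq Ae^{-K}\qquad(0\leq u\leq1).
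$$
\end{lemma}

\begin{proof}
The shifted Legendre polynomials $L_\nu(y)=\sum_j(-1)^j\binom\nu j\binom{\nu+j}jy^j$ are orthogonal on $[0,1]$, with $\int_0^1 L_\nu^2=1/(2\nu+1)$ and $|L_\nu|\leq1$.
For $0\leq j\leq K$, let $Q_j=\sum_{\nu=j}^K(2\nu+1)(-1)^j\binom\nu j\binom{\nu+j}jL_\nu$.
Integration against $Q_j$ extracts the coefficient of $y^j$ from each $L_\nu$ with $\nu\leq K$, hence from every polynomial of degree at most $K$.
On $[0,1]$,
\begin{equation}\label{eq:Q}
|Q_j|\leq(K+1)^2\binom{2K}{j}^2 .
\end{equation}
For $j\leq D+2$, this is at most $\binom{2K}{D+2}^4\leq\big(\frac{2eK}{D+2}\big)^{4(D+2)}$.

Lagrange inversion~\cite{Corless} gives $e^{W(x/e^2)}=\sum_{j\geq0}k_jx^j$ for $|x|\leq1$, where $k_j=e^{-2j}(1-j)^{j-1}/j!$.
For $j\geq2$ we have $e^{-3j}\leq|k_j|\leq e^{-j}$.
For $p=\sum_jp_ju^j$, define $Tp=\sum_jp_jQ_{j+2}/k_{j+2}$.
The two moment conditions hold, and $|Tp|\leq A\|p\|$ since $2e^{7/4}<12$.

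Integrate the series of $e^{W(yu/e^2)}$ against $Tp$, where $\|p\|=1$.
The terms of degree at most $K$ give exactly $u^2p(u)$, and the others contribute at most $Ae^{-K}/(e-1)$.
Replacing $y/e^2$ by $z(y)$ changes the integral by at most $A\eta/e^2$.
The two errors add up to less than $Ae^{-K}$.
\end{proof}

The second lemma says that, away from a few points, the members of a $q$-dimensional space of polynomials grow like polynomials of degree $q-1$.

\begin{lemma}\label{lem:marks}
Let $U$ be a $q$-dimensional space of real polynomials of degree at most $D$, with $q\geq1$.
There are at most $(D+1)^3$ points of $I$, called the {\em marks} of $U$, with the following property.
If $u\in I$ is at distance at least $\Delta$ from all marks and $0<\rho\leq\Delta/(32(D+1)^4)$, then for every $p\in U$ the maximum
$$
N_p(\rho)=\max_{j\geq0}\ \rho^j\,|p^{(j)}(u)|/j!
$$
is attained at some $j<q$.
\end{lemma}

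\begin{proof}
Fix a basis $\phi_1,\dots,\phi_q$ of $U$.
Let $V_i=\mathrm{Wr}(\phi_1,\dots,\phi_i)$ be the Wronskians, with $V_0=V_{-1}=1$.
They are nonzero polynomials whose degrees add up to at most $(D+1)^3$.
The marks are the points of $I$ nearest to their complex zeros.
Every such zero $\zeta$ then satisfies $|u-\zeta|\geq\Delta$.

We use the classical factorization of Frobenius and P\'olya~\cite{Polya}.
Put $v_i=V_iV_{i-2}/V_{i-1}^2$ and $\mathcal D_ip=\mathrm{Wr}(\phi_1,\dots,\phi_{i-1},p)/V_i$.
Then $p=v_1\mathcal D_1p$.
Jacobi's identity gives $(\mathcal D_ip)'=v_{i+1}\mathcal D_{i+1}p$ for $i<q$, and $\mathcal D_qp$ is constant for $p\in U$.
So on the disc $|x-u|\leq\rho$, each $p\in U$ is a linear combination of the functions
$$
\psi_i(x)=v_1(x)\int_u^xv_2(x_2)\int_u^{x_2}\cdots\int_u^{x_{i-1}}v_i(x_i)\,dx_i\cdots dx_2\qquad(1\leq i\leq q).
$$
The product $v_1(x)v_2(x_2)\cdots v_i(x_i)$, divided by its value at $(u,\dots,u)$, consists of at most $4(D+1)^3$ factors of the form $(1+\frac{x'-u}{u-\zeta})^{\pm1}$.
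Each factor is within $2\rho/\Delta$ of $1$.
The quotient is therefore within $e^{1/(4(D+1))}-1\leq1/(2q)$ of $1$.
Integrating along segments, we see that a nonzero multiple of $\psi_i(u+\rho\xi)$ is within $1/(2q)$ of $\xi^{i-1}$ for $|\xi|\leq1$.

Expand $p(u+\rho\xi)$ in these multiples, and let $\alpha$ be the largest modulus of a coefficient.
By Cauchy's estimate, the Taylor coefficients of index at least $q$ have modulus at most $\alpha/2$, while one of index less than $q$ has modulus at least $\alpha/2$.
\end{proof}

The third lemma lets us give most of the weight to an arbitrary measure $\kappa$ and still steer the root away from a given point.

\begin{lemma}\label{lem:mix}
Let $\kappa,\mu',\mu''$ be relaxed inputs and $0<t\leq\frac18$.
Let $\mu=(1-t'-t'')\kappa+t'\mu'+t''\mu''$, where $t',t''$ are independent and uniform on $[t,2t]$.
If $\zeta\in I$ and $\max\{|u_{\mu'}-\zeta|,|u_{\mu''}-\zeta|\}\geq\Delta>0$, then
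$\Pr(|u_\mu-\zeta|\leq x\Delta)\leq11x/t$ for all $x>0$.
\end{lemma}

\begin{proof}
Let $\ell_0,\ell',\ell''$ be the values at $\zeta$ of $F_\kappa,F_{\mu'},F_{\mu''}$.
Then $F_\mu(\zeta)=\ell_0+t'(\ell'-\ell_0)+t''(\ell''-\ell_0)$.
By Eq.~\ref{eq:bilip}, $\max\{|\ell'|,|\ell''|\}\geq\Delta$, and the event implies $|F_\mu(\zeta)|\leq ex\Delta$.
If one of the two slopes has modulus at least $\Delta/2$, fix the other variable.
The remaining variable is then confined to an interval of length at most $4ex\leq11x$.
Otherwise $|\ell_0|>\Delta/2$, and so $|F_\mu(\zeta)|>\Delta/4$.
The event is then empty unless $x>1/(4e)$, in which case the bound exceeds $1$.
\end{proof}

\subsection{An adversary whose answers stay deep}

\begin{lemma}\label{lem:adv}
There is an absolute integer $\Gamma\geq2$ such that the following holds for all $r,m\geq1$, with $\eta=\exp(-\Gamma(m+1)^r)$.
Suppose that a deterministic procedure adaptively asks, in each of $r$ rounds, for the integrals of $m$ continuous functions on $[0,1]$.
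One can answer so that the set $\Q$ of relaxed inputs consistent with all the answers satisfies:
\begin{enumerate}
\item[(i)] for every $y\in[0,1]$, some $\mu\in\Q$ has $\mu(\{y\})\geq\frac18(m+1)^{-r}$;
\item[(ii)] there are $\mu,\mu'\in\Q$ with $|u_\mu-u_{\mu'}|\geq2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Parameters.} For $l\geq0$, let
$$
M_l=(m+1)^l,\quad K_l=\Gamma M_l,\quad A_l=\Big(\frac{12K_l}{lm+2}\Big)^{4(lm+2)},\quad t_l=2^{-l-3},\quad\sigma_l=\prod_{j<l}t_j .
$$
Let $\theta_0=1$, $\theta_1=2^{-17m}$, and $\theta_l=M_l^{-14l^2m}$ for $l\geq2$. Define recursively
\begin{equation}\label{eq:rec}
b_l=\theta_l\prod_{j<l}\delta_j^m,\qquad\delta_l=\frac{\sigma_lb_l}{250A_l}.
\end{equation}
Then $1>\delta_0>\delta_1>\cdots$. We claim that a large absolute $\Gamma$ ensures
\begin{equation}\label{eq:delta}
\delta_l\geq e^{-K_l}\qquad\text{for all }l.
\end{equation}
Put $E_l=\log(250A_l/(\sigma_l\theta_l))$ and $X_l=\sum_{j\leq l}\log(1/\delta_j)$.
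Eq.~\ref{eq:rec} reads $X_l=(m+1)X_{l-1}+E_l$, with $X_{-1}=0$.
Hence $\log(1/\delta_l)\leq X_l\leq M_l\sum_{j\geq0}E_j/M_j$.
We have $(lm+2)/M_l\leq x_l:=(l+2)2^{1-l}\leq4$, and $x\log(12\Gamma/x)$ increases on $(0,4]$. Thus
$$
\frac{\log A_l}{M_l}\leq4x_l\log\frac{12\Gamma}{x_l},\qquad
\frac{\log(250/\sigma_l)}{M_l}\leq\frac{6+l(l+5)}{2^{l}},\qquad
\frac{\log(1/\theta_l)}{M_l}\leq14\,l^32^{2-l}.
$$
Therefore $\sum_jE_j/M_j\leq C_0\log\Gamma$, with $C_0$ independent of $m$ and $\Gamma$.
Any $\Gamma\geq\max\{2,C_0\log\Gamma\}$ gives Eq.~\ref{eq:delta}.

\medskip\noindent{\em Subspaces.}
For $0\leq l\leq r$, let $T_l$ be given by Lemma~\ref{lem:poly} with $D=lm$ and $K=K_l$.
Let $U_{0,l}$ be the space of polynomials of degree at most $lm$.
When the functions of round $j\leq l$ are announced, choose $U_{j,l}\subset U_{j-1,l}$ of dimension $(l-j)m+1$ such that
$\int\phi\,T_lp\,dy=0$ for all $p\in U_{j,l}$ and all $m$ functions $\phi$ of that round.
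Let $p_l$ span the line $U_{l,l}$, with $\|p_l\|=1$.

\medskip\noindent{\em Invariants.}
Let $\Q_k$ be the set of relaxed inputs consistent with the answers to the first $k$ rounds. It is convex and weakly compact.
We maintain a measure $\mu_k\in\Q_k$, with root $u_k$, such that:
\begin{enumerate}
\item[(a)] $\mu_k\geq\sigma_k\,dy$.
\item[(b)] For every $y$, some $\mu\in\Q_k$ has $\mu(\{y\})\geq\beta_k:=\frac1{2M_k}\prod_{j<k}(1-4t_j)$.
\item[(c)] If $1\leq j\leq k\leq l\leq r$ and $l\geq2$, every mark $\zeta$ of $U_{j,l}$ satisfies $|u_k-\zeta|\geq\delta_{j-1}M_l^{-9(k-j+1)}$.
\item[(d)] $|p_k(u_k)|\geq b_k$.
\end{enumerate}
For $k=0$, take $\mu_0=dy$. For (b), put mass $\frac12$ at each of $y$ and $1-y$.

The invariants provide a second consistent measure, $\mu_k'=\mu_k+(\sigma_k/A_k)(T_kp_k)\,dy$.
It is nonnegative by (a), and it belongs to $\Q_k$ by the choice of $p_k$.
Eq.~\ref{eq:delta} gives $A_ke^{-K_k}\leq b_k/250$.
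So Lemma~\ref{lem:poly}, (d) and $u_k\geq1/e$ yield $|F_{\mu_k'}(u_k)|\geq\sigma_kb_k/(6e^2A_k)$.
Since $6e^3<125$, Eq.~\ref{eq:bilip} gives
\begin{equation}\label{eq:sep}
|u_{\mu_k'}-u_k|\geq2\delta_k .
\end{equation}
For $k=r$ this proves (ii). Also (b) proves (i), because $\prod_{j\geq0}(1-2^{-j-1})>\frac14$.
It remains to pass from $k<r$ to $k+1$.

\medskip\noindent{\em Preserving (a) and (b).}
The functions of round $k+1$ map $\Q_k$ onto a compact convex set $B\subset\R^m$.
Let $o$ be the center of mass of $B$ within its affine hull.
By a classical theorem of Minkowski and Radon~\cite{Grunbaum}, for every $x\in B$ there is $x'\in B$ with $o=\frac1{m+1}x+\frac m{m+1}x'$.
Choose $\kappa\in\Q_k$ that is mapped to $o$.
We answer the round according to
$$
\mu_{k+1}=(1-t'-t'')\kappa+t'\mu_k+t''\mu_k'\in\Q_k,
$$
where $t',t''\in[t_k,2t_k]$ will be chosen below. Property (a) is clear.

Given $y$, apply the Minkowski--Radon theorem to the image of a measure provided by (b).
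We obtain $\kappa_y\in\Q_k$ that is mapped to $o$ and has $\kappa_y(\{y\})\geq\beta_k/(m+1)$.
Replacing $\kappa$ by $\kappa_y$ in $\mu_{k+1}$ changes no answer and gives mass at least $\beta_{k+1}$ to $y$. This is (b).

\medskip\noindent{\em Preserving (c).}
Draw $t',t''$ as in Lemma~\ref{lem:mix}, and fix $l$ with $\max\{2,k+1\}\leq l\leq r$.
Note that $M_l\geq\max\{2^l,lm+1\}$.
The spaces $U_{1,l},\dots,U_{k+1,l}$ have at most $l(lm+1)^3\leq M_l^4$ marks in total.
Apply Lemma~\ref{lem:mix} to each mark with $x=M_l^{-9}$.
For $j\leq k$, take $\Delta$ from (c). For $j=k+1$, Eq.~\ref{eq:sep} allows $\Delta=\delta_k$.
Each mark violates the new bound with probability at most $44\cdot2^lM_l^{-9}\leq M_l^{-5}$.
So (c) fails with probability at most $\sum_{l\geq2}M_l^{-1}\leq\frac12$.

\medskip\noindent{\em Property (d) after the first round.}
Let $S=\{u\in I:|p_1(u)|<b_1\}$, a finite union of intervals.
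The Remez inequality~\cite{BE} states that $\max_{[0,1]}|p|\leq(4/|S|)^m\sup_S|p|$ when $\deg p\leq m$ and $|S|>0$.
Eq.~\ref{eq:Q} with $K=m$ gives $1=\|p_1\|\leq128^m\max_{[0,1]}|p_1|$.
Hence $|S|\leq512\,b_1^{1/m}=\delta_0/256$.
Apply Lemma~\ref{lem:mix} with $\Delta=\delta_0$ at the midpoint of each interval of $S$.
This gives $\Pr(u_1\in S)\leq44|S|/\delta_0<\frac14$.
So some choice of $t',t''$ satisfies both (c) and (d).

\medskip\noindent{\em Property (d) after round $l=k+1\geq2$.}
Choose any $t',t''$ satisfying (c).
Put $\rho_0=1$ and $\rho_j=\delta_{j-1}M_l^{-13l}$ for $1\leq j\leq l$. These radii decrease.
Since $32(lm+1)^4\leq M_l^{4l}$, Lemma~\ref{lem:marks} applies to $U_{j,l}$ at the point $u_l$ with radius $\rho_j$, for $1\leq j\leq l$.
The polynomial $p=p_l$ belongs to all these spaces.
Thus $N_p(\rho_j)$ is attained at an index at most $(l-j)m$; for $j=0$ this holds because $\deg p\leq lm$.
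Consequently
$$
N_p(\rho_j)\leq(\rho_j/\rho_{j+1})^{(l-j)m}N_p(\rho_{j+1})\quad(0\leq j<l),\qquad N_p(\rho_l)=|p(u_l)| .
$$
Expanding $p$ around $u_l$ gives $1=\|p\|\leq2^{lm+1}N_p(1)$. Combining these inequalities,
$$
|p(u_l)|\geq2^{-lm-1}\prod_{j=1}^l\rho_j^m\geq M_l^{-14l^2m}\prod_{j<l}\delta_j^m=b_l .
$$
This completes the induction.
\end{proof}

\subsection{From measures back to histograms}

An algorithm can detect an arbitrarily small change in an answer, so it is not enough to approximate a measure by $N$ equal masses.
The next lemma reproduces the answers exactly.
It combines rounding in the style of Shapley and Folkman~\cite{Starr} with a quantitative form of the known fact that sums of non-flat continua have interior points~\cite{BJJ}.

\begin{lemma}\label{lem:round}
Let $\varphi:[0,1]\to\R^L$ be continuous, and let $P$ be the convex hull of its image.
Let $0<\beta<1$, and suppose that $v\in\beta\varphi(y)+(1-\beta)P$ for every $y\in[0,1]$.
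Then for each integer $N\geq2(L+1)^2/\beta$ there are $y_1,\dots,y_N\in[0,1]$ with $v=\frac1N\sum_i\varphi(y_i)$.
\end{lemma}

\begin{proof}
The case where $P$ is a point is trivial. Passing to the affine hull, we may assume that $\dim P=L\geq1$.
Choose $\bar y_0,\dots,\bar y_L$ whose images span a simplex of maximal volume.
Use barycentric coordinates with respect to this simplex.
Then $P$ lies in the hyperplane of $\R^{L+1}$ where the coordinates add up to one, and $\varphi(\bar y_j)$ is the basis vector $e_j$.
By maximality and Cramer's rule, all coordinates of every $\varphi(y)$ lie in $[-1,1]$.

Average the hypothesis over the points $\bar y_j$ and apply Carath\'eodory's theorem. This gives
$$
Nv=\frac{\beta N}{L+1}\sum_{j=0}^Le_j+\sum_{j=0}^L\alpha_j\varphi(y_j')
$$
for some $\alpha_j\geq0$ and $y_j'\in[0,1]$.
Let $x=Nv-\sum_j\lfloor\alpha_j\rfloor\varphi(y_j')$.
Its coordinates are at least $\frac{\beta N}{L+1}-(L+1)\geq L+1$, and their sum is an integer.

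For $1\leq j\leq L$, the path $\chi_j(t)=\varphi((1-t)\bar y_0+t\bar y_j)$ joins $e_0$ to $e_j$.
The last $L$ coordinates of $\sum_j\chi_j(t_j)$, taken modulo one, define a continuous map of the torus $\R^L/\Z^L$ to itself.
Straightening the paths with their endpoints fixed is a homotopy from this map to the identity.
The map therefore has degree one and is onto.

Choose $t_1,\dots,t_L$ such that the last $L$ coordinates of $x-\sum_j\chi_j(t_j)$ are integers.
The remaining coordinate is then an integer too, and all coordinates are positive.
So this vector is a sum of vertices $\varphi(\bar y_j)$, and $Nv$ is a sum of values of $\varphi$.
Adding up the coordinates shows that there are exactly $N$ terms.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property.
Let $r,m\geq1$ and $d\geq130(rm+3)^2(m+1)^r$.
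For every $(r,m)$-algorithm there are two equally weighted frequency histograms with $d$ positive bins on which its output satisfies
$$
\alpha_{\tx}\geq1+\exp\big(-C(m+1)^r\big).
$$
For homogeneous $(r,m)$-algorithms, the same conclusion holds whenever $d\geq2rm+10$.
\end{theorem}

\begin{proof}
Take $\eta$ as in Lemma~\ref{lem:adv}, and let $N=\lfloor d/2\rfloor-2$.
Consider the inputs of Section~\ref{sec:family} whose measure $\mu$ consists of $N$ masses $1/N$.
Single out a bin $A$ in the fixed block of ratio $z_A$, and a bin $B$ in the fixed block of ratio $z_B$.
If $d$ is odd, split the other bin of the first fixed block into two equal halves, which does not affect $F_\mu$.

All these inputs have the same $w_g$.
On them, each sum $\sum_i\Phi(h^i)$ equals $\int\phi\,d\mu$ for a continuous function $\phi$ determined by $\Phi$; the fixed bins only add a constant to $\phi$.
We answer the $r$ sweeps by Lemma~\ref{lem:adv}, obtaining a set $\Q$.

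\medskip\noindent{\em The estimate implicit in the output.}
The answers determine $\Psi$, hence the ratio $\tx^B/\tx^A$.
By Eq.~\ref{eq:s}, the true centroid has $\log(\tc^B/\tc^A)=R(u_\mu)$, where $R(u)=W(z_Bu)-W(z_Au)$.
On $I$ we have $W(z_Au)<0.6$ and $W(z_Bu)>0.9$, so
$$
R'(u)=\frac1u\Big(\frac1{1+W(z_Au)}-\frac1{1+W(z_Bu)}\Big)>\frac1{11}.
$$
Let $\hat u\in I$ be the point where $R$ is closest to $\log(\tx^B/\tx^A)$. Then
\begin{equation}\label{eq:out}
|\log(\tx^B/\tx^A)-R(u)|\geq|\hat u-u|/11\qquad(u\in I).
\end{equation}

\medskip\noindent{\em A true input whose root is far from $\hat u$.}
The values $F_\mu(\hat u)$ for $\mu\in\Q$ form a compact interval.
Call its endpoints $f_0$ and $f_1$, with $|f_0|\leq|f_1|$.
Property (ii) and Eq.~\ref{eq:bilip} give $|f_1|\geq\eta$.
So $f=\frac14f_0+\frac34f_1$ satisfies $|f|\geq\eta/2$.
For every $x$ in the interval, there is $x'$ in the interval with $f=\frac14x+\frac34x'$.
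By (i), for every $y$ there is therefore $\mu\in\Q$ with
$$
F_\mu(\hat u)=f\qquad\text{and}\qquad\mu(\{y\})\geq\beta:=\tfrac1{32}(m+1)^{-r}.
$$

Let $\varphi$ have as its $L=rm+2$ coordinates the function $y$, the $rm$ queried functions $\phi$, and $e^{W(z(y)\hat u)}$.
All the measures just obtained give the same value $v=\int\varphi\,d\mu$, so $v$ satisfies the hypothesis of Lemma~\ref{lem:round}.
Moreover $N\geq64(rm+3)^2(m+1)^r=2(L+1)^2/\beta$.
We obtain a measure $\mu\in\Q$ made of $N$ masses $1/N$, with $F_\mu(\hat u)=f$.
On the corresponding histograms the algorithm receives exactly our answers, and $|u_\mu-\hat u|\geq\eta/(2e)$ by Eq.~\ref{eq:bilip}.

\medskip\noindent{\em The approximation factor.}
By Eq.~\ref{eq:out}, we have $|\log(\tx^i/\tc^i)|\geq\eta/120$ for $i=A$ or $i=B$.
Both bins have $\ta^i\geq1/(6e)$.
Eq.~\ref{eq:excess} then gives $J(\tx,\tH)-J(\tc,\tH)\geq c_0\eta^2$ for an absolute constant $c_0>0$.
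On the other hand, $\th_j^i\leq2\ta^i$ and $\ta^i\leq3\tg^i$ for all bins, so Eq.~\ref{eq:dec} gives
$$
J(\tc,\tH)\leq J(\ta,\tH)\leq\log3+\log2+\log(e^3/\eta)\leq5+\log(1/\eta).
$$
Since $\eta=\exp(-\Gamma(m+1)^r)$, the first assertion follows.

\medskip\noindent{\em Homogeneous algorithms.}
Here the identity $\sum_i\Phi(h^i)=\int\phi\,d\mu$ holds for arbitrary masses $\gamma_i$.
So we may replace Lemma~\ref{lem:round} by Carath\'eodory's theorem, which represents $v$ with at most $rm+3$ masses.
The resulting input has at most $2rm+10$ bins.
We reach exactly $d$ bins by splitting a bin other than $A$ and $B$ into proportional parts, which changes neither the answers nor $F_\mu$.
The rest of the proof is unchanged.
\end{proof}

\section{Histograms with few bins and discussion\label{sec:few}}

The exponential number of bins in Theorem~\ref{thm:lower} is needed.
We show this by implementing the idea of~\cite{KNU} with sums, using shifted grids as in Kolmogorov's superposition theorem~\cite{Kolmogorov}.

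\begin{theorem}\label{thm:few}
If $2d<(m+1)^{r-1}$, then for every $\epsilon>0$ there is an $(r,m)$-algorithm with $\alpha_{\tx}\leq1+\epsilon$ on all inputs with $d$ bins.
\end{theorem}

\begin{proof}
Let $M=(m+1)^{r-1}$, and let $G$ be a large integer. For $0\leq q<M$, put
$$
Z_q=\frac{q/M+\Z}{G},\qquad\chi_q(x)=\max\{0,\,1-MG\operatorname{dist}(x,Z_q)\}.
$$
The functions $\chi_q$ add up to one. So the {\em loads} $\sum_i(\chi_q(\ta^i)+\chi_q(\tg^i))$ add up to $2d$.
Start with all $M$ indices.
In each of the first $r-1$ sweeps, divide the remaining indices into $m+1$ equal groups and measure the total load of $m$ of them.
Deduce the load of the last group, and keep a lightest group.
This ends with an index $q$ of load at most $2d/M<1$.

Every $\ta^i$ and $\tg^i$ is now known to be at distance at least $(1-2d/M)/(MG)$ from $Z_q$.
So the points $(\ta^i,\tg^i)$ lie in a known finite family of disjoint closed squares $S_0,S_1,\dots$ of side less than $1/G$.
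In the last sweep, add up a continuous function equal to $(d+1)^j$ on $S_j$.
The digits of the answer in base $d+1$ give the number of bins in each square.

The function $(a,g,\lambda)\mapsto a/W(e^{1+\lambda}a/g)$ extends continuously to $[0,1]^2\times[-1,0]$, with value $0$ when $g=0$ and $ge^{-1-\lambda}$ when $a=0$.
The counts therefore give an estimate $\hat s$ of $s$ on $[-1,0]$ whose error tends to zero as $G\to\infty$, uniformly over the inputs.
Choose $\lambda\in[-1,0]$ minimizing $|\hat s-1|$, and output $\tx\propto c(\lambda)$.
Then $|s(\lambda)-1|\leq2\max|\hat s-s|$, and Lemmas~\ref{lem:root} and~\ref{lem:factor} finish the proof.
\end{proof}

Let $r^*(\epsilon,m,d)$ be the least $r\geq1$ such that some $(r,m)$-algorithm guarantees $\alpha_{\tx}\leq1+\epsilon$ on all inputs with $d$ bins.

\begin{corollary}
Let $m\geq1$, and suppose that $T=\min\{d,\log(1/\epsilon)\}\geq3$. Then
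$$
\log_{m+1}\frac{T}{\log^2T}-O(1)\ \leq\ r^*(\epsilon,m,d)\ \leq\ \log_{m+1}T+O(1).
$$
Moreover $\max_d r^*(\epsilon,m,d)=\log_{m+1}\log(1/\epsilon)+O(1)$. All implied constants are absolute.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:few}.
For $r=r^*$, Theorem~\ref{thm:lower} shows that $\log(1/\epsilon)\leq C(m+1)^r$ or $d<130(rm+3)^2(m+1)^r$.
In both cases $T=O(r^2(m+1)^{r+2})$, and the upper bound gives $r=O(\log T)$.
This proves the first lower bound.
For fixed $\epsilon$ and $m$, the second case is impossible when $d$ is large, which proves the last assertion.
\end{proof}

\paragraph{The hypotheses of the model.}
The algorithm of Theorem~\ref{thm:few} stores a whole table in the digits of one real number, and is of no practical use.
Theorem~\ref{thm:lower} shows that even such encodings cannot improve on the rate of interpolation when there are many bins.
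Neither continuity nor determinism can be dropped from its first assertion.
A discontinuous summand needs no gaps between the squares, so a single sum gives any accuracy.
A randomized algorithm can take $M$ very large and draw $q$ uniformly.
The load is then zero with probability at least $1-4d/M$, and again a single sum suffices.

\paragraph{The fixed-point iteration.}
The iteration of~\cite{Nielsen13} starts from $\lambda_0=-\KL(\ta:\tg)$ and sets $\lambda_l=-\KL(c(\lambda_{l-1}):\tg)$, with the extended divergence used in its code.
Unlike the scheme of Section~\ref{sec:upper}, it does not converge on all inputs.
Indeed, Eq.~\ref{eq:s} turns it into
$$
\lambda_l+2=(\lambda_{l-1}+2)\,s(\lambda_{l-1}).
$$
Since $s(\lambda)>e$ for $\lambda<-2$, we get $\lambda_l\to-\infty$ whenever $\KL(\ta:\tg)>2$.
This happens for the equally weighted histograms $(\frac12,\frac12)$ and $(1-10^{-10},10^{-10})$.
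There $\ta^2\geq\frac14$ and $\tg^2\leq10^{-5}$, so $\KL(\ta:\tg)\geq\frac14\log10^5-\log2>2$.

\section{Conclusion\label{sec:concl}}

For deterministic algorithms that read the bins through $r$ sweeps of $m$ continuous sums, the best approximation factor that can be guaranteed for every number of bins is $1+\exp(-\Theta((m+1)^r))$ as $(m+1)^r$ grows.
The linear convergence of the bisection in~\cite{Nielsen13} can thus be improved to a doubly exponential rate on all inputs, and no further.
For a given $d$, this limit holds until $(m+1)^r$ comes within a factor polynomial in $rm$ of $d$, and it disappears once $(m+1)^{r-1}>2d$.

We have not determined the optimal accuracy for $d$ between $\frac12(m+1)^{r-1}$ and $130(rm+3)^2(m+1)^r$, nor the best constant in the exponent.
Our lower bound also does not cover summands that depend on the index of the bin as well as on its column.

\end{document}
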